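# Approximation of images with blurred edges from cell averages: optimal rates and the limits of edge-adapted reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Edge-adapted techniques recover a piecewise $C^2$ image with sharp $C^2$ edges from its averages on cells of size $h$, with an $L^p$ error $\mathcal O(h^{2/p})$. This paper determines how much of this accuracy survives when the image has been convolved with an arbitrary unknown probability measure of width $\mathcal O(h)$. The edges are assumed to be closed and separated, with contrast bounded from below. We show that no method with a fixed stencil improves on the order $h^{1/p}$, and that the optimal exponent among all methods is $\frac4{3p}$. For a uniformly convex edge, the optimal rate is $h^{\frac1p+\frac13}$ when $p<\frac32$ and $h^{\frac3{2p}}$ when $p>\frac32$. The upper bounds come from the distribution of the grid points near the edge. The lower bounds come from pairs of blurred binary images with exactly the same cell averages.

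## 1. Introduction

### 1.1 Background and motivation

Suppose that an image $f$ is known through its averages on the cells $C_{k,l}:=[kh,(k+1)h]\times[lh,(l+1)h]$. If $f$ has an edge, the piecewise constant reconstruction has an $L^p$ error of order $h^{1/p}$. The ENO-EA procedure of Arandiga, Cohen, Donat, Dyn and Matei [1] locates the edge inside each cell from a fixed number of neighboring averages. It achieves

$$\|f-\mathcal R_hf\|_{L^p}\le Ch^{2/p}\tag{1}$$

for piecewise $C^2$ images with $C^2$ edges. For characteristic functions, the same order was later obtained by local best fit in [3], and higher orders for smoother boundaries in [4].

All these results concern sharp edges, whereas an optical system spreads an edge over a width comparable to the pixel. Blurred edges are the first limitation listed in the conclusions of [1], where it is pointed out that bandlets [11] can handle them. One may therefore ask whether a better reconstruction would extend (1) to such edges, and if not, what the best possible order is.

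The closest earlier work comes from camera calibration. The slanted edge method [14] measures a blur below the pixel size, using the fact that an oblique edge meets the grid at many different offsets. In [9], the blur is estimated from the edges of a single unknown image, and in [5] the problem is shown to be well posed for a known random pattern. The idea that edges calibrate the blur is due to this literature. However, we are not aware of earlier approximation rates or lower bounds for recovery from exact cell averages when both the edge and the blur are unknown and nonparametric.

### 1.2 Blurred images and optimal reconstruction

Fix $A\ge1$. Let $\Omega$ be a nonempty open set contained in the disc of radius $A$ about the origin. We say that $\Omega$ is *$A$-regular* if each point of $\Gamma:=\partial\Omega$ is the origin of an orthonormal frame in which $\Omega$ coincides on $(-\frac1A,\frac1A)^2$ with the subgraph of a function $\varphi$ such that $\varphi(0)=\varphi'(0)=0$ and $|\varphi''|\le A$. As in [4], the last condition means that $\varphi'$ is $A$-Lipschitz. The edge $\Gamma$ is then a union of disjoint closed curves of bounded total length.

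We denote by $\mathcal F_h$ the class of images

$$f=(f_0+f_1\chi_\Omega)*\mu\tag{2}$$

with the following properties:

1. $\Omega$ is $A$-regular.
2. $f_0$, $f_1$ and their derivatives up to order two are bounded by $A$. Moreover $f_0$ is supported in the disc of radius $A$, and $|f_1|\ge1/A$ on $\Gamma$.
3. $\mu$ is a probability measure supported in the disc of radius $Ah$.

We denote by $\mathcal F_h^c$ the subclass for which $\Omega$ is convex and $\Gamma$ has curvature at least $1/A$.

A *method* is any map $\mathcal R_h$ from cell-average data to functions. It is *$M$-local* if its output on $C_{k,l}$ depends only on the averages over the cells $C_{k',l'}$ with $|k-k'|,|l-l'|\le M$. The optimal error over a class $\mathcal F$ is

$$\mathcal E_p(\mathcal F):=\inf_{\mathcal R_h}\ \sup_{f\in\mathcal F}\|f-\mathcal R_hf\|_{L^p}.$$

Let $\Delta_p$ be the supremum of $\|f-\tilde f\|_{L^p}$ over the pairs in $\mathcal F$ with the same cell averages. As usual in optimal recovery,

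$$\tfrac12\Delta_p\le\mathcal E_p(\mathcal F)\le\Delta_p.\tag{3}$$

The upper bound is achieved by any method which returns an element of $\mathcal F$ with the given averages.

### 1.3 Objectives and outline of the paper

In the following statements, $1\le p<\infty$, $A$ exceeds an absolute constant $A_0$, and $h$ is sufficiently small. The constants $c,C>0$ are independent of $h$ and $M$.

**Theorem 1** *For every $\varepsilon>0$ and $h\le h_0(\varepsilon)$,*

$$c_\varepsilon h^{\frac4{3p}+\varepsilon}\le\mathcal E_p(\mathcal F_h)\le Ch^{\frac4{3p}}.$$

*For $p=1$, the lower bound also holds with $\varepsilon=0$.*

**Theorem 2** *Let $\alpha(p):=\min\{\frac1p+\frac13,\frac3{2p}\}$. If $p\ne\frac32$, then*

$$ch^{\alpha(p)}\le\mathcal E_p(\mathcal F^c_h)\le Ch^{\alpha(p)}.$$

*For $p=\frac32$, the same holds with an additional factor $|\log h|$ in the upper bound.*

**Theorem 3** *The worst-case $L^p$ error of an $M$-local method is at least $ch^{1/p}$ over $\mathcal F_h$ if $M\le c/h$. It is at least $c(h/M)^{1/p}$ over $\mathcal F_h^c$ if $1\le M\le h^{-1/2}$.*

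In $L^2$, the exponent $1$ of (1) thus becomes $\frac12$ for a fixed stencil, $\frac23$ for the best method, and $\frac34$ for the best method when the edge is uniformly convex. Note that Theorem 1 allows long vertical pieces of edge, on which the nearby data do not determine the blur. These pieces are nevertheless resolved, because a closed edge has to turn somewhere else.

We show in §2 how the data identify the blur, and we derive the upper bounds in §3. The lower bounds are proved in §4, always with $f_0=0$ and $f_1=1$.

From now on, *we take $h$ as the unit of length*. The cells are unit squares with vertices in $\mathbb Z^2$. Quantities $\|\cdot\|_{L^p}^p$ must be multiplied by $h^2$ in order to return to the original variables.

## 2. The identification of the blur

### 2.1 Blurred images vs. edge profiles

Throughout §2 and §3, $f$ and $\tilde f$ are two images of $\mathcal F_h$ with the same cell averages. By translating the two factors of (2) in opposite directions, we may assume that $\mu$ and $\tilde\mu$ have their barycenters at the origin and are supported in the disc of radius $2A$. We set

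$$\kappa:=250Ah,\qquad\tau:=\kappa^{1/3},\qquad\nu:=\mu-\tilde\mu,\qquad g:=\chi_\Omega*\nu.$$

Any arc of an edge which is a graph $y=\gamma(x)$ with $|\gamma'|\le6$ satisfies $|\gamma''|\le\kappa$. The variable of integration for $\mu$, $\tilde\mu$ and $\nu$ is denoted by $(a,b)$.

We first check that the blur does not prevent us from locating the edge. The argument uses column sums, as in volume of fluid methods [4, 13].

**Lemma 1** *All cell averages of $g$ are $\mathcal O(\kappa)$, and $\|f-\tilde f\|_{L^p}^p\le C(\|g\|_{L^p}^p+1)$.*

**Proof:** Let $\zeta\in\Gamma$. There are two cells at bounded distance from $\zeta$, one on each side of $\Gamma$, whose averages differ by at least $1/A-C\kappa$. This is impossible for $\tilde f$ unless $\tilde\Gamma$ passes at bounded distance from $\zeta$. Thus each edge lies within a bounded distance of the other.

Over a length $\kappa^{-1/2}$, both edges deviate by $\mathcal O(1)$ from their tangents. Their tangents near $\zeta$ therefore make an angle $\mathcal O(\kappa^{1/2})$. Up to exchanging the axes, the edges are near $\zeta$ the graphs of functions $\gamma,\tilde\gamma$ of slope at most $2$ in modulus, with subgraphs $S,\tilde S$.

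On a disc $D$ about $\zeta$ of large fixed radius, we have

$$f=\alpha_0+\alpha_1\chi_S*\mu+\mathcal O(\kappa)$$

with constants $\alpha_0,\alpha_1$ such that $1/A\le|\alpha_1|\le A$, and similarly for $\tilde f$. Cells lying well above and well below both edges give $\tilde\alpha_i=\alpha_i+\mathcal O(\kappa)$. Hence the cell averages of $\chi_S*\mu-\chi_{\tilde S}*\tilde\mu$ are $\mathcal O(\kappa)$. We sum them over a column, and use

$$\int_k^{k+1}\!\!\int(\gamma(x-a)+b)\,d\mu\,dx=\gamma(k+\tfrac12)+\mathcal O(\kappa).$$

This shows that $\gamma-\tilde\gamma=\mathcal O(\kappa)$ at two consecutive half-integers, and therefore at any bounded distance from them. Consequently, $f-\tilde f$ differs from $\pm\alpha_1g$ on $D$ by a bounded function whose norm in $L^1(D)$ is $\mathcal O(\kappa)$. Since $g$ vanishes away from $\Gamma$, the first claim follows.

A neighborhood of $\Gamma$ of fixed width is covered by $\mathcal O(\kappa^{-1})$ such discs with bounded overlap. Outside of it, $f-\tilde f$ has null cell averages and second derivatives $\mathcal O(\kappa^2)$, so that it is $\mathcal O(\kappa^2)$. Its support has area $\mathcal O(\kappa^{-2})$, and the second claim follows. ◇

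The effect of $\nu$ on a line edge of slope $\theta$ is described by the *profile*

$$P_\theta(z):=\nu\{(a,b)\,;\ b-\theta a>z\}.$$

It is bounded by $1$ and has total variation at most $2$. Fix $Z\ge1$ such that $|b-\theta a|\le Z$ on the support of $\nu$ for all $|\theta|\le6$. For such $\theta$, the profile vanishes outside $[-Z,Z]$.

Near an arc $y=\gamma(x)$ of $\Gamma$, we have

$$\pm g(x,y)=\nu\{(a,b)\,;\ y<\gamma(x-a)+b\}.\tag{4}$$

Since $\gamma(x-a)=\gamma(x)-a\gamma'(x)+\mathcal O(\kappa)$, it follows that

$$\int_{|z|\le C}\big|\pm g(x,\gamma(x)+z)-P_{\gamma'(x)}(z)\big|\,dz\le C\kappa.\tag{5}$$

Our task is therefore to estimate the profiles. We shall see that the data give access to their second primitive

$$\Psi(\theta,z):=\frac12\int(b-\theta a-z)_+^2\,d\nu,\qquad|\theta|\le6.$$

This function vanishes for $z\ge Z$. It is independent of $z$ for $z\le-Z$, because $\nu$ annihilates affine functions. In particular, $\Psi$ is $C^1$ and $|\partial_\theta\Psi|\le C$.

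### 2.2 Grid points near the edge

The tangent to a simple closed curve turns by $2\pi$. Hence $\Gamma$ contains an arc $y=\gamma(x)$ along which $\gamma'$ goes from $-6$ to $6$ and stays in $[-6,6]$. We fix such an arc, which need not be convex. We call *sample* any pair

$$(\gamma'(k),\,l-\gamma(k))\quad\text{with }k,l\in\mathbb Z\text{ and }\tau\le|\gamma'(k)|\le5.$$

The next lemma produces samples near a rational slope. Following a curve near a rational tangent is a classical device in the study of lattice points, see [2] and [7].

**Lemma 2** *Fix $m\ge1$. Let $n/q$ be an irreducible fraction with $0<|n/q|\le\frac92$ and $1\le q\le1/\tau$, and set $\delta:=\sqrt{\kappa q}$ and $s:=\delta/q$. For $h$ small enough and every $z\in\mathbb R$, there is a sample $(\theta',z')$ such that*

$$(m-1)s\le\operatorname{sign}(n)(\theta'-n/q)\le(m+2)s\quad\text{and}\quad|z'-z|\le(m+2)\delta.$$

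**Proof:** We take $n>0$, the other case being symmetric. Let $\varphi(x):=\gamma(x)-nx/q$. There is an interval along which $\varphi'$ goes from $ms$ to $(m+1)s$ and stays between these values. Its length is at least $s/\kappa$, so that $\varphi$ increases on it by at least $s^2/\kappa=1/q$. It therefore contains a point $x^*$ such that $z=j/q-\varphi(x^*)$ for some $j\in\mathbb Z$.

Choose integers $k,l$ with $ql-nk=j$ and $|k-x^*|\le q$. Between $x^*$ and $k$, the slope changes by at most $\kappa q$, and $\kappa q\le s$ because $\kappa q^3\le1$. This gives the first estimate for $\theta'=\gamma'(k)$, and also $\theta'\ge1/q\ge\tau$. The second estimate follows from $l-\gamma(k)-z=\varphi(x^*)-\varphi(k)$. ◇

We now show that $\Psi$ is small at the samples.

**Lemma 3** *Let $(\theta,z)$ be a sample, and assume that $|\partial_\theta\Psi|\le\Lambda$ on $[\theta-1,\theta+1]\times\mathbb R$. Then $|\Psi(\theta,z)|\le C\kappa(1+\Lambda/\tau)$.*

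**Proof:** Let $(k,l)$ be the corresponding grid point. There is nothing to prove if $z\ge Z$, and by increasing $l$ we may assume that $z\ge-Z-1$.

Suppose that $\theta>0$, and let $N:=\lceil(4Z+2)/\theta\rceil\le C/\theta$. On $[k-N,k]$ we have $|\gamma'-\theta|\le N\kappa\le C\tau^2\le\theta/2$. The numbers $z_j:=l-\gamma(j)$ are thus bounded for $k-N\le j\le k$, and $z_{k-N}\ge Z$.

Let $k-N\le j<k$. By Lemma 1, the integral of $\pm g$ over a bounded number of cells of the column $[j,j+1]$, starting from the height $l$, is $\mathcal O(\kappa)$. According to (4), this means that

$$\int_j^{j+1}\!\!\int(\gamma(x-a)+b-l)_+\,d\nu\,dx=\mathcal O(\kappa).$$

We replace $\gamma$ by its affine interpolant at $j$ and $j+1$, which has slope $t_j:=\gamma(j+1)-\gamma(j)$. This changes the integral by $\mathcal O(\kappa)$. Integrating in $x$ and multiplying by $t_j$, we obtain

$$\Psi(t_j,z_{j+1})-\Psi(t_j,z_j)=\mathcal O(\kappa\theta).$$

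We add these $N$ relations, using $\Psi(t_{k-N},z_{k-N})=0$, $|t_j-t_{j-1}|\le\kappa$ and $|\theta-t_{k-1}|\le\kappa$. This gives

$$|\Psi(\theta,z)|\le CN\kappa\theta+N\kappa\Lambda\le C\kappa(1+\Lambda/\tau).$$

When $\theta<0$, we use the columns on the right of $k$. ◇

### 2.3 Pointwise estimates

In order to pass from the samples to all points, we introduce

$$\omega(\theta,z,r):=|\nu|\{(a,b)\,;\ |b-\theta a-z|\le r\}.$$

It satisfies

$$\omega\le2\quad\text{and}\quad\int\omega(\theta,z,r)\,dz\le4r.\tag{6}$$

**Lemma 4** *For $|\theta|\le2$ and all $z$,*

$$|P_\theta(z)|\le C\big(\tau+\omega(\theta,z,C\tau)\big),\tag{7}$$

*and, with $\delta=\tau$,*

$$|\Psi(\theta,z)|\le C\big(\kappa+\delta^2\omega(\theta,z,C\delta)\big).\tag{8}$$

*If in addition $\theta=n/q\ne0$ is irreducible and $q\le1/\tau$, then (8) also holds with $\delta=\sqrt{\kappa q}$.*

**Proof:** We use a local polynomial argument, as for functions with scattered zeros [12]. Given $(\theta,z)$, consider the quadratic polynomial

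$$\pi(\theta',z'):=\frac12\int_{\{b-\theta a>z\}}(b-\theta'a-z')^2\,d\nu.$$

It has the same value and gradient as $\Psi$ at $(\theta,z)$, and $\partial_z^2\pi=P_\theta(z)$. The integrands which define $\pi$ and $\Psi$ differ only when exactly one of $b-\theta a-z$ and $b-\theta'a-z'$ is positive. Hence, for any $\delta>0$,

$$|\Psi-\pi|\le C\delta^2\omega(\theta,z,C\delta)\quad\text{at distance }\mathcal O(\delta)\text{ from }(\theta,z).\tag{9}$$

The coefficients of a quadratic polynomial are controlled by its values on $\{1,2,3\}^2$. By continuity, there is an absolute constant $L\ge1$ such that this remains true, uniformly, when each coordinate of the nine points is moved by at most $5/L$.

Every real number is within $2\tau$ of a nonzero fraction with denominator at most $1/\tau$. For $|\theta|\le4$, Lemma 2 with $m=1$ therefore gives a sample within $5\tau$, in each coordinate, of each of the points $(\theta+iL\tau,z+jL\tau)$, $1\le i,j\le3$. If $|\Psi|\le\eta$ at these nine samples, we deduce from (9) that

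$$|\Psi(\theta,z)|+\tau|\partial_\theta\Psi(\theta,z)|+\tau^2|P_\theta(z)|\le C\big(\eta+\tau^2\omega(\theta,z,C\tau)\big).\tag{10}$$

We use this estimate twice. Lemma 3 with $\Lambda=C$ allows us to take $\eta=C\tau^2$, and (10) then shows that $|\partial_\theta\Psi|\le C\tau$ for $|\theta|\le4$. Lemma 3 with $\Lambda=C\tau$ now gives $|\Psi|\le C\kappa$ at all samples $(\theta',z')$ with $|\theta'|\le3$. For $|\theta|\le2$, we may thus take $\eta=C\kappa$ in (10). This proves (7), and (8) with $\delta=\tau$.

When $\theta=n/q$, we apply Lemma 2 with $m=iL$ at the heights $z+jL^2\delta$, for $1\le i,j\le3$. In the variables $\operatorname{sign}(n)(\theta'-\theta)/(Ls)$ and $(z'-z)/(L^2\delta)$, the nine resulting samples are within $5/L$ of the points $(i,j)$. They are at distance $\mathcal O(\delta)$ from $(\theta,z)$, since $s\le\delta$. We conclude again by (9). ◇

## 3. Approximation results

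### 3.1 General edges

The support of $g$ is covered by two families of segments of bounded length. The first consists of vertical segments centered at the points of $\Gamma$ where $|dy/dx|\le2$. The second consists of horizontal segments centered at the points where $|dx/dy|\le2$. The results of §2 also hold with the axes exchanged, so it suffices to estimate the contribution of the first family to $\|g\|_{L^p}^p$. By (5), it is at most

$$C\int\big(\|P_{\gamma'(x)}\|_{L^p}^p+\kappa\big)\,dx,\tag{11}$$

where the integral runs over the arcs of $\Gamma$ with $|\gamma'|\le2$.

By (6) and (7), we have $\|P_\theta\|_{L^p}^p\le\|P_\theta\|_{L^1}\le C\tau$. Since $\Gamma$ has length $\mathcal O(\kappa^{-1})$, Lemma 1 gives $\|f-\tilde f\|_{L^p}^p\le C\tau/\kappa$. This is $Ch^{4/3}$ in the original variables. In view of (3), the upper bound of Theorem 1 is proved.

### 3.2 Uniformly convex edges

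In the class $\mathcal F_h^c$ we have $|\gamma''|\ge c\kappa$, so we may take $\theta=\gamma'(x)$ as the variable in (11). Denoting by $\|P\|_p$ the norm of $P_\theta(z)$ in $L^p([-2,2]\times\mathbb R)$, we obtain

$$h^2\|f-\tilde f\|_{L^p}^p\le Ch\big(\|P\|_p^p+h\big).\tag{12}$$

We estimate $P$ scale by scale. Let $\phi$ be a smooth probability density supported in $[-1,1]$, and set

$$\phi_w:=w^{-1}\phi(\cdot/w),\qquad\psi_w:=\phi_w-\phi_{2w},\qquad G_w(\theta,\cdot):=P_\theta*\psi_w,\qquad e_w(\theta):=\int G_w(\theta,z)^2dz.$$

The function $\Theta(u):=\int_u^\infty\psi_1$ is smooth and supported in $[-2,2]$, and

$$G_w(\theta,z)=\int\Theta\Big(\frac{z-b+\theta a}w\Big)d\nu.\tag{13}$$

In particular, $|G_w|\le C\omega(\theta,z,2w)$ and $\|G_w(\theta,\cdot)\|_{L^1}\le Cw$.

The rational slopes of small denominator are too sparse to control $G_w$ pointwise. The following lemma shows that they do control its energy, outside of an exceptional set.

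**Lemma 5** *Let $\sqrt\kappa\le w\le1$ and $R:=w^2/\kappa$. There is a set $T_w\subset[-2,2]$ such that $e_w\le C\kappa/w$ on $[-2,2]\setminus T_w$, and*

$$\int_{T_w}\int|G_w|^{3/2}\,dz\,d\theta\le C\kappa^{1/2}R^{-1/7}.\tag{14}$$

**Proof:** Suppose first that (8) holds at a slope $\theta$ with $(\delta/w)^6\le1/R$. Since $G_w=\Psi*\psi_w''$, we have

$$|G_w|\le C\min\big\{W,\ \kappa w^{-2}+(\delta/w)^3W\big\},\qquad W:=\omega(\theta,z,Cw).$$

Distinguishing which term of the sum is the larger, we find that $G_w^2\le C(\kappa w^{-2}W+R^{-1}W^2)$. By (6), this implies

$$e_w(\theta)\le C_0\kappa/w.\tag{15}$$

If $w>\kappa^{1/4}$, this applies to all slopes with $\delta=\tau$, and we take $T_w=\emptyset$.

Otherwise, $Q:=\lfloor R^{2/3}\rfloor$ is at most $1/\tau$. By Lemma 4, (15) then holds at all nonzero fractions in $[-2,2]$ of denominator at most $Q$. We transfer it to the other slopes in the spirit of Koksma's inequality [10]. If $\Theta^\star$ is the autocorrelation of $\Theta$, then (13) gives

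$$e_w(\theta)=w\iint\Theta^\star\Big(\frac{b-b'-\theta(a-a')}w\Big)d\nu(a,b)\,d\nu(a',b').$$

The variation of the integrand with respect to $\theta$ is at most that of $\Theta^\star$. Hence $e_w$ has total variation at most $Cw$.

The fractions of denominator at most $Q$ divide $[-2,2]$ into intervals $I$. By the properties of Farey sequences [6, Ch. III], the denominators $q\le q'$ of the endpoints of $I$ satisfy $q+q'>Q$, and $|I|=1/(qq')\le2/(qQ)$. At most $Cq$ intervals correspond to a given $q$, so that

$$\sum_I|I|^2\le CQ^{-2}\log(2Q).$$

Let $V_I$ be the variation of $e_w$ on $I$, and let $T_w$ be the set where $e_w>2C_0\kappa/w$. Each $I$ has an endpoint at which (15) holds, and therefore $e_w\le2V_I$ on $T_w\cap I$. Using the Cauchy–Schwarz inequality, first in $z$ and then in $I$, we bound the left side of (14) by

$$Cw^{1/2}\sum_I|I|\,V_I^{1/2}\le Cw\,Q^{-1}\sqrt{\log(2Q)}\le C\kappa^{1/2}R^{-1/6}\sqrt{\log(2R)}.$$

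This proves the lemma. ◇

We now decompose

$$P_\theta=(P_\theta-P_\theta*\phi_{\sqrt\kappa})+\sum_wG_w(\theta,\cdot)+P_\theta*\phi_{w_*},$$

where the sum runs over $w=2^j\sqrt\kappa\le1$ with $j\ge0$, and $1<w_*\le2$. Let $1\le p\le2$ and $B:=\max\{\tau,\kappa^{1/(2p)}\}$.

The first term is bounded and has $L^1$ norm $\mathcal O(\sqrt\kappa)$. The last one is $\mathcal O(\tau)$ by §3.1 and has bounded support. Both have norm $\|\cdot\|_p$ at most $CB$.

The restriction of $G_w$ to $T_w\times\mathbb R$ has norm at most $CBR^{-1/14}$. This follows from (14), by Hölder's inequality when $p\le\frac32$ and by $|G_w|\le2$ when $p\ge\frac32$. These norms add up to at most $CB$.

For $\theta\notin T_w$, we may either interpolate between $L^1$ and $L^2$, or use the bounded support. This gives

$$\|G_w(\theta,\cdot)\|_{L^p}^p\le C\min\big\{w^{3-2p}\kappa^{p-1},\ (\kappa/w)^{p/2}\big\}.$$

If $p<\frac32$, the minimum equals $\tau^p\min\{(w/\tau)^{3-2p},(\tau/w)^{p/2}\}$. If $p\ge\frac32$, it is at most $\kappa^{1/2}R^{\frac32-p}$. The corresponding norms thus add up to at most $CB$, except for $p=\frac32$, where each of the $\mathcal O(|\log h|)$ scales contributes $CB$.

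Finally, $\|P\|_p^p\le\|P\|_2^2$ for $p>2$. We have proved that

$$\|P\|_p\le C\max\{h^{1/3},h^{1/(2p)}\},$$

with an additional factor $|\log h|$ when $p=\frac32$. By (12) and (3), this gives the upper bound of Theorem 2.

## 4. Lower bounds

We fix a smooth odd function $\rho\not\equiv0$, supported in $[-1,1]$ and such that $u\rho(u)\ge0$. Its compactly supported primitive is denoted by $\rho_1$. We denote by $\Omega_0$ a disc centered at the origin, whose radius belongs to $\frac12+\mathbb Z$ and differs from $1/h$ by at most $1$.

We shall perturb the blur by densities $\nu=\partial_x\partial_y\Phi$, where $\Phi$ is smooth and compactly supported, with $\int\Phi=0$. The reason is the following observation:

*The integral of $g=\chi_\Omega*\nu$ over a cell is the alternating sum of the values of $F:=\chi_\Omega*\Phi$ at its four vertices.*

In all our examples, $\nu$ has bounded support and bounded total variation, so that (5) applies. For the disc, it gives

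$$\|\chi_{\Omega_0}*\nu\|_{L^1}\ge ch^{-1}\min_{1/2\le\theta\le1}\|P_\theta\|_{L^1}-C.\tag{16}$$

The simplest choice is

$$\Phi_w(x,y):=\rho(x/w)\rho(y/w),\qquad\nu_w:=\partial_x\partial_y\Phi_w.$$

For $w=1$, the Fourier transform of $-P_\theta'$ is $\widehat{\rho'}(-\theta\xi)\widehat{\rho'}(\xi)$, which is a nonzero entire function when $\theta\ne0$. By continuity and scaling, the minimum in (16) is at least $cw$. Therefore, for $c\sqrt h\le w\le1$,

$$\|\chi_{\Omega_0}*\nu_w\|_{L^1}\ge cw/h\quad\text{and}\quad|\operatorname{supp}(\chi_{\Omega_0}*\nu_w)|\le Cw/h.\tag{17}$$

### 4.1 Local methods

We first prove Theorem 3. Let $\mu_1$ be a smooth radial probability density, supported in the disc of radius $2$ and positive on $[-1,1]^2$. We set $\mu_w:=w^{-2}\mu_1(\cdot/w)$.

Let $\Omega$ be the convex hull of $\Omega_0$ and $\Omega_0+(0,1/h)$. Its vertical sides run through the middle of two columns. Along such a side, away from its ends, $\chi_\Omega*(\mu_{1/8}-\mu_{1/16})$ is a fixed nonzero function of the signed distance to the side. This function is odd and supported inside the column, so its cell averages vanish. If $M\le c/h$, an $M$-local method gives the same output for the two images along the middle third of the side. One of the two errors then has $p$-th power at least $c/h$, which is the first claim.

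For the second claim, let $w:=c_1/M$. Consider the blurs $\mu_w$ and $\mu_w+c_2\nu_w$, where $c_2$ is small enough that the latter is nonnegative. We apply them to $\Omega_0+u$, with $u$ uniformly distributed in $[0,1]^2$.

Fix a point $\zeta$. By the above observation, the two outputs agree on the cell containing $\zeta+u$, unless some grid point at distance $\mathcal O(M)$ from $\zeta+u$ lies within $2w$ of the circle. The expected number of such grid points is the area of a piece of annulus. It is at most $CMw$, which is less than $\frac12$ for small $c_1$.

Hence, for some $u$, the outputs agree on a set which carries half of the integral of $|\chi_{\Omega_0+u}*\nu_w|^p$. This integral is at least $cw/h$, by (17) and Hölder's inequality. Multiplying by $h^2$ completes the proof.

**Remark 1** *Take $h=2^{-j}$ in the first example. In $c2^j$ cells, the two images have averages at the next level which differ by a fixed amount. For any prediction operator with a fixed stencil, one of them therefore has $c2^j$ prediction errors of size at least $c2^{-j}$ in the $L^2$ normalization. The $w\ell^{2/3}$ estimate of [1] thus cannot hold uniformly with respect to the blur for such an operator, and neither can a $w\ell^q$ estimate with $q<1$.*

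### 4.2 The compensation mechanism

In order to defeat all methods, we need two images whose averages agree on every cell. We obtain them by cancelling the values of $F$ at the grid points with small deformations of the edge.

Let $r:=1/100$, and assume that $h\Omega$ is $A_1$-regular for an absolute constant $A_1$. We say that $v\in\mathbb Z^2$ is *active* if it lies within $2r$ of $\Gamma$. We then set $\sigma_v:=\min\{|\theta|,1/|\theta|\}$, where $\theta$ is the slope of $\Gamma$ at the point closest to $v$.

**Lemma 6** *Let $\Phi$ be smooth and supported in $[-r_1,r_1]\times[-r_2,r_2]$, with $r_1,r_2\le r$ and $\int\Phi=0$. Assume that the two marginals of $|\nu|$ have densities at most $K/r_1$ and $K/r_2$, and that*

$$\sigma_v\ge\sqrt h/K\quad\text{and}\quad|F(v)|\le Kh\sigma_v\quad\text{for all active }v.\tag{18}$$

*Then there is $c_0=c_0(K)>0$ such that, for small $h$, one can find images $f^\pm=\chi_{\Omega^\pm}*\mu^\pm$ with the following properties:*

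*(i) $\mu^\pm$ are probability measures supported in $[-\frac12,\frac12]^2$.*

*(ii) $\partial\Omega^\pm$ are obtained by perturbing disjoint arcs of $\Gamma$, viewed as graphs, by smooth compactly supported functions of $C^2$ norm at most $h/100$.*

*(iii) $f^+$ and $f^-$ have the same cell averages, and $\|f^+-f^--c_0\chi_\Omega*\nu\|_{L^1}\le C$.*

**Proof:** We first construct the blurs. Take $c_0\le1/(8K)$. Let $\lambda_i$ be the uniform measure of mass $\frac12$ on $[-r_i,r_i]$, minus the $i$-th marginal of $c_0|\nu|$. These two measures are positive and have the same mass $m\ge\frac14$. Thus

$$\lambda:=c_0|\nu|+m^{-1}\lambda_1\otimes\lambda_2$$

has mass $\frac12$ and uniform marginals. We obtain (i) by setting

$$\mu^-:=\lambda+\tfrac12\chi_{[-1/2,1/2]^2},\qquad\mu^+:=\mu^-+c_0\nu.$$

We next deform the edge near an active point $v$, which we take as the origin. Up to exchanging the axes, $\Gamma$ is locally a graph $y=\gamma(x)$, with $|\gamma(0)|\le3r$ and $\gamma'=\theta+\mathcal O(h)$, where $|\theta|=\sigma_v$. Divide $[\frac18,\frac14]$ into five equal intervals. Their images under $\gamma$ are consecutive subintervals of $[-\frac13,\frac13]$, of length at least $\sigma_v/100$. For one of the five, say $J$, the image is at distance at least $\sigma_v/300$ from both $r_2$ and $-r_2$. By (18), this distance is much larger than $h$.

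Take smooth functions $U_1,U_2,V$ of fixed shapes, supported in the interior of $J$, such that

$$\int U_1=\int U_2=1\quad\text{and}\quad\int(U_1-U_2)V''=1.$$

Let $c_1$ be a small absolute constant. For at least one of the choices $\bar\gamma=\gamma$ and $\bar\gamma=\gamma+2c_1hV$, we have $|\int(U_1-U_2)\bar\gamma''|\ge c_1h$. There is then a combination $U$ of $U_1$ and $U_2$, with bounded coefficients, such that $\int U=1$ and $\int U\bar\gamma''=0$. Over $J$, we define $\partial\Omega^\pm$ as the graphs of $\bar\gamma\pm\frac t2U''$, with $t$ to be chosen.

Let $D_v$ be the part of $\chi_{\Omega^+}-\chi_{\Omega^-}$ created in this way. For any polynomial $\pi(x,y)$ which is affine in $y$, we have exactly

$$\int D_v\,\pi=\pm t\int U''(x)\,\pi(x,\bar\gamma(x))\,dx,$$

where the sign depends on the side of $\Gamma$ occupied by $\Omega$. Integrating by parts, we see that this vanishes for $\pi=1,x,y$, and equals $\pm t(2\theta+\mathcal O(h))$ for $\pi=xy$. By (18), we can choose $|t|\le Cc_0Kh$ such that

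$$\int D_v\,xy=-2c_0F(v).\tag{19}$$

We do this for all active points. Property (ii) holds if $c_1$, and then $c_0$, are small enough. The deformations stay at distance more than $2r$ from the grid points, so that $\chi_{\Omega^+}*\Phi=F$ on $\mathbb Z^2$.

It remains to compute the cell averages of

$$f^+-f^-=c_0\chi_{\Omega^+}*\nu+\sum_vD_v*\mu^-.$$

The integral of $D_v*\mu^-$ over a cell $T$ is $\int D_v(\zeta)\,\mu^-(T-\zeta)\,d\zeta$. It vanishes unless $v$ is a vertex of $T$. In that case, let $\epsilon_T=1$ if $T$ lies to the north-east or south-west of $v$, and $\epsilon_T=-1$ otherwise. For $\zeta=(x,y)$ in the support of $D_v$, we have

$$\mu^-(T-\zeta)=\tfrac12\epsilon_T\,xy+\text{an affine function}.$$

Indeed, the uniform part of $\mu^-$ contributes $\frac12(\frac12\pm x)(\frac12\pm y)$. Since $x>r_1$, the contribution of $\lambda$ involves only its second marginal, and it is affine because $y$ does not cross $\pm r_2$.

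By (19), the integral of $D_v*\mu^-$ over $T$ is therefore $-c_0\epsilon_TF(v)$. This cancels the contribution of the vertex $v$ to the integral of $c_0\chi_{\Omega^+}*\nu$. Since $F$ vanishes at the grid points which are not active, all cell averages agree. Finally, there are $\mathcal O(1/h)$ deformations, each of area $\mathcal O(h)$, and this gives the estimate in (iii). ◇

The deformations in (ii) are small in $C^1$ and change the curvature by at most $h/50$. The sets $h\Omega^\pm$ are therefore $A_0$-regular for an absolute constant $A_0$, so that $f^\pm\in\mathcal F_h$. When $\Omega=\Omega_0$, we even have $f^\pm\in\mathcal F_h^c$.

For $\Omega_0$, the first condition in (18) always holds. Indeed, the radius is a half-integer. At a point of the circle within $2r$ of $\mathbb Z^2$, both coordinates are therefore smaller in modulus than the radius by at least $\frac14$, and this forces $\sigma_v\ge c\sqrt h$.

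### 4.3 Three examples

Let $\beta\ge0$ be a smooth nonzero function supported in $[-r,r]$. In the following computations we use that $F(v)$ is, up to its sign, the integral of $\Phi$ over either side of the curve $v-\Gamma$. This curve has the same slopes as $\Gamma$.

**Example 1: a spot.** Take $\Omega=\Omega_0$ and $\Phi=\Phi_w$, with $w=r_1=r_2=\sqrt h$. The condition on the marginals holds because $|\nu|\le Cw^{-2}$.

By symmetry, we may suppose that $v-\Gamma$ is locally a graph $y=\gamma(x)$ with $|\gamma'|\le2\sigma_v$. Since $\int\rho=0$,

$$|F(v)|=w\,\Big|\int\rho(x/w)\big(\rho_1(\gamma(x)/w)-\rho_1(\gamma(0)/w)\big)dx\Big|\le Cw^2\sigma_v=Ch\sigma_v.$$

Lemma 6 applies. By (17), $|f^+-f^-|$ has integral at least $cw/h$ on a set of area at most $Cw/h$. Hölder's inequality gives $h^2\|f^+-f^-\|_{L^p}^p\ge ch^{3/2}$, and so

$$\mathcal E_p(\mathcal F_h^c)\ge ch^{\frac3{2p}}.\tag{20}$$

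**Example 2: a comb.** Take $\Omega=\Omega_0$, $w=r_1=h^{1/3}$, $r_2=r$, and

$$\Phi(x,y):=w\rho(x/w)\Sigma''(y),\qquad\Sigma(y):=w^2\beta(y)\cos(y/w).$$

We have $\Sigma^{(j)}=\mathcal O(w^{2-j})$. Thus $\nu=\rho'(x/w)\Sigma'''(y)=\mathcal O(1/w)$, and the condition on the marginals holds.

If $v-\Gamma$ is a graph $y=\gamma(x)$ with $|\gamma'|\le2\sigma_v$, then

$$|F(v)|=w\,\Big|\int\rho(x/w)\big(\Sigma'(\gamma(x))-\Sigma'(\gamma(0))\big)dx\Big|\le Cw^3\sigma_v.$$

Otherwise it is a monotone graph $x=\gamma(y)$ with $|\gamma'|\le2\sigma_v$. In that case $\int|\rho'(\gamma/w)\gamma'|\,dy\le Cw$, and two integrations by parts give

$$|F(v)|=w^2\Big|\int\rho_1(\gamma/w)\Sigma''dy\Big|=\Big|\int\big(\rho'(\gamma/w)\gamma'^2+w\rho(\gamma/w)\gamma''\big)\Sigma\,dy\Big|\le Cw^3(\sigma_v+h).$$

Since $w^3=h$, Lemma 6 applies. The profile is

$$P_\theta(z)=-\int\rho'(a/w)\Sigma''(z+\theta a)\,da=w\,\theta\,\beta(z)\cos(z/w)\int\rho(u)\sin(\theta u)\,du+\mathcal O(w^2).$$

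The last integral is positive for $\frac12\le\theta\le1$. By (16), we have $\|f^+-f^-\|_{L^1}\ge cw/h$, while the support of $f^+-f^-$ has area $\mathcal O(1/h)$. Hence $h^2\|f^+-f^-\|_{L^p}^p\ge chw^p$, and so

$$\mathcal E_p(\mathcal F_h^c)\ge ch^{\frac1p+\frac13}.\tag{21}$$

The estimates (20) and (21) complete the proof of Theorem 2. Since $\mathcal F_h^c\subset\mathcal F_h$, (21) also settles the case $p=1$ of Theorem 1.

**Example 3: a needle.** Fix $0<\varepsilon<\frac13$. Let $\Omega_1$ be the convex hull of $\Omega_0$ and $\Omega_0+(n_1,n_2)$, where $n_1:=\lceil h^{-2/3}\rceil$ and $n_2:=\lceil h^{-1}\rceil$. On its straight sides, $dx/dy=t:=n_1/n_2\sim h^{1/3}$.

Let $w:=th^\varepsilon$. Let $\rho_*\not\equiv0$ be smooth and supported in $[-1,1]$, with $N\ge2/\varepsilon$ vanishing moments. We take

$$\Phi:=\frac wt\,\rho_*(\xi/w)\beta(y),\qquad\xi:=x-ty,$$

with $r_1=2rt$ and $r_2=r$. Then

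$$\nu=-w^{-1}\rho_*''(\xi/w)\beta(y)+t^{-1}\rho_*'(\xi/w)\beta'(y)=\mathcal O(1/w).\tag{22}$$

The vertical and horizontal sections of its support have lengths at most $2w/t$ and $2w$. The condition on the marginals follows.

Where the edge is nearly parallel to the support of $\Phi$, we move it away from the grid points. This is possible at the same scale $h^{1/3}$ as in Jarník's construction [8]. Consider a crossing of $\partial\Omega_1$ with a line $x=k$, $k\in\mathbb Z$, at which $dx/dy\in[t/2,2t]$. Over $|x-k|\le\frac12$, this branch is a graph $y=\gamma(x)$ along which $dx/dy$ varies by $\mathcal O(t^2)$. Fix a smooth cutoff $\vartheta$, supported in $(-\frac12,\frac12)$ and equal to $1$ on $[-\frac14,\frac14]$. We add $d\,\vartheta(x-k)$ to $\gamma$, with $|d|\le\frac12$ chosen so that the crossing takes place at a half-integer height.

Since $\gamma'\sim1/t$, this operation moves the curve by $\mathcal O(t)$, turns its tangent by $\mathcal O(t^2)$, and changes its curvature by $\mathcal O(t^3)=\mathcal O(h)$. We perform it at all such crossings and denote the resulting set by $\Omega$. Then $h\Omega$ is $A_1$-regular for an absolute constant $A_1$.

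We now check (18) at an active point $v=(k,l)$, by considering the nearby branch of $\Gamma$ over $|x-k|\le\frac14$.

*Case 1.* The branch belongs to one of the above crossings. Then $\sigma_v\sim t$. Over $|x-k|\le2rt$, the branch stays within $6r$ of a half-integer height. It therefore misses $v-\operatorname{supp}\Phi$, and $F(v)=0$.

*Case 2.* The branch belongs to another crossing. It is then an arc of one of the two circles, and $\sigma_v\ge c\sqrt h$ as before. It makes an angle at least $ct$ with the lines $\xi=\text{const}$. As a function of the arclength, $\xi$ thus has a first derivative at least $ct$ in modulus, and higher derivatives $\mathcal O(h)$. If $v-\Gamma$ misses the support of $\Phi$, then $F(v)=0$. Otherwise it is a graph $y=Y(\xi)$ over $|\xi|\le w$, with $|Y^{(j)}|\le C_jt^{-j}$. Let $\beta_1$ be a primitive of $\beta$. Taylor's formula and the vanishing moments give

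$$|F(v)|=\frac wt\Big|\int\rho_*(\xi/w)\beta_1(Y(\xi))\,d\xi\Big|\le C(w/t)^N\le Ch^2\le Ch\sigma_v.$$

Lemma 6 therefore applies, with $K$ depending on $\varepsilon$.

Along a former straight side, $\Gamma$ is a curve $\xi=\xi_0(y)$ with $|\xi_0'|\le Ct^2$. By (22) and $\int\beta'=0$, at a point where $\xi=\xi_0(y)+z$ we have

$$\chi_\Omega*\nu=\pm\rho_*'(z/w)\int\beta+\mathcal O(t^2/w).$$

Since $t^2/w\to0$, we obtain $|\chi_\Omega*\nu|\ge c$ on a set of area at least $cw/h$, and this area tends to infinity. By Lemma 6 (iii) and Hölder's inequality,

$$h^2\|f^+-f^-\|_{L^p}^p\ge c_\varepsilon hw\ge c_\varepsilon h^{\frac43+\varepsilon}.$$

This completes the proof of Theorem 1.

## 5. Conclusions

The difficulty of ENO-EA with blurred edges is shared by every reconstruction with a fixed stencil, and the order (1) is out of reach for every method on the classes considered here. Part of this order can be recovered by using distant pieces of the edge, and Theorems 1 and 2 give the exact exponents. These results have three limitations:

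1. The blur has width $\mathcal O(h)$ and is the same throughout the image. Corners, junctions and vanishing contrast, which are allowed in [1], are excluded.

2. The blurs of §4.3 have structure well below the pixel size. If the blur is known to be smooth at the scale of its support, the upper bounds remain valid, but we do not claim that they are sharp. The examples for Theorem 3 use only dilates of fixed smooth densities.

3. The upper bounds are achieved by any reconstruction which belongs to the class and agrees with the data, and we have not studied the cost of computing one.

It remains open whether the factor $h^\varepsilon$ in Theorem 1 for $p>1$, and the logarithm in Theorem 2 for $p=\frac32$, can be removed.
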